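\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Kh}{\hat{\mathbb{K}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\App}{\mathrm{App}}
\newcommand{\T}{^{\mathrm{T}}}

\begin{document}
\title{Minimax Rates for Dynamic Strategy Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a rule for switching among finitely many strategies can be learned from one time series of exogenous predictors. With $K$ basis functions, $n$ observations and effective horizon $H=1/(1-\gamma)$, Cordoni, Sancetta and Zhao obtain regret of order $H^{3}\sqrt{K\ln K\ln n/n}$ by iterated regressions. We prove that the minimax regret under their conditions is of order $H\sqrt{K/n}$. The upper bound is attained by regressions on centred values. It needs a well-conditioned sample Gram matrix, but no mixing condition. We also determine the effect of the switching cost: in large samples, the minimax regret grows with the square root of a large cost. Finally, a minimum distance estimator dispenses with Bellman completeness at the price of one more factor $H$, up to $\sqrt{\ln H}$, and we show that this factor is necessary in our setting.
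\end{abstract}

\section{Introduction}

This paper determines the statistical cost of learning when to switch between strategies. A decision maker watches a Markov state that she cannot influence and holds one strategy in each period. Her reward depends on the strategy she inherits as well as on the one she selects, typically because changes are costly. She estimates a policy from a single historical path. Its regret is the shortfall of its discounted value from the optimal value.

Cordoni, Sancetta and Zhao (2023), henceforth CSZ, estimate the policy by fitted Q-iteration on $K$ basis functions. Their Theorem 1 assumes exponential beta mixing and Bellman completeness, which means that Bellman updates stay in the span of the basis. It gives the rate $r_n=\sqrt{K\ln K\ln n/n}$. For expected rewards bounded by one, their Theorem S.1 shows that the factor in front of $r_n$ is of order $H^3$, where $H=1/(1-\gamma)$ and $\gamma$ is the discount factor. In their application, $H$ is 10 or 50.

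General reinforcement learning theory removes only part of this factor. For offline data and a Bellman complete class, the best regret is of order $H^2/\sqrt n$ (Xie and Jiang, 2020). Xi and Xie (2026) prove that this cannot be improved, and that the last iterate of fitted Q-iteration can have regret $H^3/\sqrt n$. With finitely many states and a simulator, the optimal order is $H^{3/2}/\sqrt n$ up to logarithms (Azar et al., 2013). The same order applies with independent exogenous contexts (Pla et al., 2026). Zurek and Chen (2024) reach $H/\sqrt n$, up to logarithms, for finite problems with a simulator and a bias function of bounded span. That does not cover our problem, where a persistent state can give the value function a span of order $H$. Other recent work on exogenous states concerns episodic online learning (Liang et al., 2026; Maran et al., 2026). Hau{\ss}mann et al. (2026) avoid mixing conditions, but use fresh data at every iteration and retain logarithms. Faster rates in $n$ are available under a margin condition (Hu et al., 2021), which we do not impose.

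Our starting point is that all strategies face the same future states. The values of two inherited strategies therefore differ by at most the range of one period's reward. The large part of the value function is common to all strategies and does not affect any decision. This cancellation is familiar as finite dependence in dynamic discrete choice (Arcidiacono and Miller, 2011). We arrange the regressions so that it also holds exactly for the estimation error.

There are three contributions. First, we attain regret $H\sqrt{K/n}$ under weaker assumptions than those of CSZ and prove a matching lower bound. Per period, the dynamic problem is thus no harder than a single regression, whatever the discount factor. The logarithms can also be deleted from the theorem of CSZ for their own estimator. Second, for a switching cost $c\le H/3$ and returns of unit scale, we find the large-sample minimax order $H\sqrt{(1+c)K/n}$. Third, we replace completeness by a condition on the optimal value function alone, and show that the optimal power of $H$ then becomes two. As in CSZ, the number of strategies is treated as fixed.

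Section \ref{S:setup} describes the problem and Section \ref{S:algo} the algorithm. Section \ref{S:analysis} states the results and Section \ref{S:concl} concludes. Appendix \ref{S:remarks} derives our assumptions from those of CSZ, and Appendix \ref{S:proofs} contains the proofs.

\section{Problem Setup}\label{S:setup}

Let $X_t\in\mathcal X$ be the raw state and $\mathcal A$ a set of $M\ge2$ strategies. Selecting $b$ at time $t$, having inherited $a$, earns $R_{t+1}(a,b)$, whose conditional mean is $r(X_t,a,b)$. The choice has no effect on the raw state. We observe $X_1,\dots,X_{n+1}$ and $R_{t+1}(a,b)$ for $t\le n$ and all $a,b$. CSZ presuppose the same information, since they evaluate the reward at every $b$ and at an artificially drawn $a$.

A policy $\pi$ specifies, for each date $i\ge0$, a map from $(X_i,a_{i-1})$ to a strategy $a_i$. It is stationary if the map does not depend on $i$. For $\gamma\in(0,1)$, its value is
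\[
V^\pi(x,a)=\E\Big[\sum_{i\ge0}\gamma^i r(X_i,a_{i-1},a_i)\,\Big|\,X_0=x,\ a_{-1}=a\Big].
\]
An estimated policy is held fixed in this expectation. Write $P$ for the stationary law of $X_t$ and $\KK f(x)=\E[f(X_{t+1})\mid X_t=x]$. For a function $f$ on $\mathcal X\times\mathcal A$ put $f_a=f(\cdot,a)$; operators act on each $f_a$ separately. The optimal value is the bounded solution of
\[
V^*_a(x)=\max_b\{r(x,a,b)+\gamma\KK V^*_b(x)\}.
\]
We measure regret by
\[
\Reg(\pi)=\big|\max_a(V^*_a-V^\pi_a)\big|_{2,P},
\]
where $|\cdot|_{2,P}$ is the $L_2(P)$ norm. The loss used by CSZ averages over $a$, so it lies between $\Reg(\pi)/\sqrt M$ and $\Reg(\pi)$.

\begin{example}\label{Ex:cost}(Fixed cost)
Let $r(x,a,b)=m(x,b)-c1_{\{a\ne b\}}$, where the expected return satisfies $|m|\le\mu$ and $c\ge0$ is the switching cost.
\end{example}

\section{Estimation Algorithm}\label{S:algo}

Let $\F$ be the span of basis functions $\varphi=(\varphi_1,\dots,\varphi_K)\T$ on $\mathcal X\times\mathcal A$. Let $\F_0\subseteq\F$ be the subspace of functions that do not depend on the inherited strategy. In an additive specification, $\F_0$ is obtained by dropping the strategy dummies and keeping the intercept. Let $\bar r>0$ be a known bound on $|r|$, and let $[y]_s$ denote $y$ truncated to $[-s,s]$.

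The rewards are estimated once. For each $b$, regress $R_{t+1}(a,b)$ on $\varphi(X_t,a)$ by least squares, pooling all $t\le n$ and $a\in\mathcal A$. Call the fit $\tilde r(\cdot,\cdot,b)$ and set $\hat r=[\tilde r]_{\bar r}$.

For a reward function $r'$ and a continuation function $C$, define the centred value
\begin{equation}\label{E:h}
h[r',C](x,a)=\max_b\{r'(x,a,b)+\gamma C_b(x)\}-\gamma\max_bC_b(x).
\end{equation}
If $|r'|\le\bar r$, then $|h[r',C]|\le\bar r$, however large $C$ is. Let $\Kh f\in\F_0$ be the least-squares fit of $f(X_{t+1})$ by a function in $\F_0$ evaluated at $X_t$, $t\le n$. Starting from $h^{(0)}=0$, compute for $j\ge1$
\[
C^{(j)}=\Kh h^{(j-1)},\qquad h^{(j)}=h[\hat r,C^{(j)}].
\]
The decision rule of a continuation function $C$ maximises $\hat r(x,a,b)+\gamma C_b(x)$ over $b$, with ties broken in a fixed order. We consider three policies.

The last iterate $\pi_J$ uses the rule of $C^{(J)}$ at all dates. The cyclic policy $\pi_J^{\rm cyc}$ uses the rules of $C^{(J)},C^{(J-1)},\dots,C^{(1)}$ in turn and then starts again. This device is due to Scherrer and Lesner (2012). The stationary policy $\pi^{\rm fix}$ uses the rule of any measurably chosen solution of $C=\Kh h[\hat r,C]$. A solution exists by Brouwer's theorem when the sample Gram matrix is nonsingular, because the right-hand side is then continuous and bounded on $\F_0^M$.

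\section{Analysis of the Algorithm}\label{S:analysis}

\subsection{Additional Notation}

Let $P_n$ be the empirical law of $X_1,\dots,X_n$. On functions of $(x,a)$, both $P$ and $P_n$ also average uniformly over $a$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the uniform norm, and set $\osc f=\max_af_a-\min_af_a$. Let $G=P\varphi\varphi\T$, $\psi=G^{-1/2}\varphi$, and
\[
\Ev=\{\tfrac12I\preceq P_n\psi\psi\T\preceq2I\},\qquad \|Y\|_\Ev=(\E Y^21_\Ev)^{1/2}.
\]
Bounds on $\|Y\|_\Ev$ give bounds in probability, since $\Pr(|Y|>y)\le\|Y\|_\Ev^2/y^2+\Pr(\Ev^c)$. The estimators may be defined arbitrarily outside $\Ev$.

Let $\mathcal H$ be the class of all $h[r',C]$ with $C\in\F_0^M$ and $r'(\cdot,\cdot,b)\in\{[f]_{\bar r}:f\in\F\}$ for every $b$. The approximation errors are
\begin{align*}
\App_r&=\max_b\inf_{f\in\F}|r(\cdot,\cdot,b)-f|_{2,P},\\
\App&=\App_r+\sup_{h\in\mathcal H}\max_a\inf_{f\in\F_0}|\KK h_a-f|_\infty,\\
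\App_*&=\App_r+\max_{a,b}\inf_{f\in\F_0}|\KK(V_a^*-V_b^*)-f|_{2,P}.
\end{align*}

\subsection{Assumptions}

\begin{condition}\label{A1}(Markov State)
The states and rewards are adapted to a filtration $(\mathcal I_t)$, with respect to which $(X_t)$ is a stationary Markov chain, and $\E[R_{t+1}(a,b)\mid\mathcal I_t]=r(X_t,a,b)$.
\end{condition}

\begin{condition}\label{A2}(Moments)
$|r|\le\bar r$ and $\E[R_{t+1}(a,b)-r(X_t,a,b)]^2\le\sigma^2$ for all $t,a,b$.
\end{condition}

\begin{condition}\label{A3}(Basis)
$G$ is positive definite and $\sup_{x,a}|\psi(x,a)|^2\le\zeta K$.
\end{condition}

\begin{condition}\label{A4}(Completeness)
$r(\cdot,\cdot,b)\in\F$ and $\KK h_a\in\F_0$ for all $a,b$ and $h\in\mathcal H$. In particular, $\App=0$.
\end{condition}

Appendix \ref{S:remarks} shows that the hypotheses of Theorem 1 in CSZ imply all four assumptions and $\Pr(\Ev)\to1$. Their cap $B$ corresponds to $H\bar r$. Throughout, $\lesssim$ hides a constant that depends only on $M$ and $\zeta$.

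\subsection{Convergence Results}

\begin{theorem}\label{T:main}
Let Assumptions \ref{A1}--\ref{A3} hold and put $\epsilon_n=\App+(\sigma+\bar r)\sqrt{K/n}$. For all $n,J\ge1$ and $\gamma\in(0,1)$,
\begin{align*}
\|\Reg(\pi_J^{\rm cyc})\|_\Ev&\lesssim H\big(\epsilon_n+\bar r\min\{\gamma^J,J^{-1}\}\big),\\
\|\Reg(\pi^{\rm fix})\|_\Ev&\lesssim H\epsilon_n,\\
\|\Reg(\pi_J)\|_\Ev&\lesssim H\big(\epsilon_n+\|\delta_J\|_\Ev\big),
\end{align*}
where $\delta_J=|\osc(C^{(J+1)}-C^{(J)})|_{2,P_n}$ is observable.
\end{theorem}

For the cyclic policy, $\lceil\sqrt{n/K}\rceil$ iterations suffice at every discount factor. The theorem also covers sieves. If $\App=O(K^{-s})$, as for the splines in Corollary S.3 of CSZ, then $K\asymp n^{1/(2s+1)}$ gives the rate $Hn^{-s/(2s+1)}$, without their logarithmic factor.

The inequality that removes the logarithms applies to the original estimator as well.

\begin{corollary}\label{C:csz}
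Theorem 1 of CSZ holds, for their estimator and under their hypotheses, with $r_n$ replaced by $\sqrt{K/n}$.
\end{corollary}

In Example \ref{Ex:cost} we have $\bar r=\mu+c$, so Theorem \ref{T:main} is linear in the cost. Large costs are of interest because CSZ use them to regularise the policy. The next result gives the correct dependence on $c$. It also shows that the last iterate suffices in large samples. Define
\[
v^2=\max_{a,b}\E\operatorname{Var}\big(V_a^*(X_{t+1})-V_b^*(X_{t+1})\mid X_t\big),\qquad\bar\gamma=(1+\gamma)/2.
\]

\begin{theorem}\label{T:cost}
Let Assumptions \ref{A1}--\ref{A4} hold. There is $\kappa=\kappa(M,\zeta)$ such that, if $n\ge\kappa H^2K^2\ln(en)$, then for all $J\ge1$,
\[
\|\Reg(\pi_J)\|_\Ev\lesssim H\Big[(\sigma+v)\sqrt{K/n}+\bar r\,(n^{-1}+\bar\gamma^J)\Big].
\]
In Example \ref{Ex:cost}, $v^2\le\min\{c^2,\,4c\mu,\,8H\mu^2\}$.
\end{theorem}

\subsection{A Matching Lower Bound}

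In the lower bounds, an estimator is any possibly randomised map from the sample to a policy, stationary or not, and $c_0>0$ is an absolute constant.

\begin{theorem}\label{T:lower}
Let $M=2$, $\gamma\ge1/2$, $\mu>0$, $\sigma\ge0$ and $0\le c\le H\mu/3$. Let $K\ge4$ be even and $n\ge K(1+c/\mu+\sigma^2/\mu^2)$. There are a basis of size $K$ and a finite family of models as in Example \ref{Ex:cost}, satisfying Assumptions \ref{A1}--\ref{A4} with $\zeta=3$, such that for every estimator $\hat\pi$ one of these models has
\[
\Pr\Big(\Reg(\hat\pi)\ge c_0H\sqrt{(\sigma^2+\min\{c^2,c\mu\})K/n}\Big)\ge\tfrac17.
\]
Their beta mixing coefficients satisfy $\beta_k\le\exp\{-k/(16+16c/\mu)\}$.
\end{theorem}

By (\ref{E:design}) below, $\Ev$ has high probability in these models once $n$ exceeds a multiple of $(1+c/\mu)K\ln^2(en)$. Taking $\mu=2\bar r/3$ and $c=\bar r/3$ shows that the rate in Theorem \ref{T:main} is optimal jointly in $n$, $K$, $H$, $\sigma$ and $\bar r$. When $\sigma=0$, these models satisfy the hypotheses of CSZ with $B=H\bar r$. For general $c\le H\mu/3$, the lower bound matches the leading term of Theorem \ref{T:cost}. Some restriction on $c$ is needed, since never switching is optimal when $c\ge2H\mu$.

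\subsection{Estimation without Completeness}\label{S:md}

Completeness is close to a finite rank condition on $\KK$ (Appendix \ref{S:remarks}). In contrast, $\App_*$ involves only finitely many fixed functions. To obtain a bound in terms of $\App_*$, we replace the linear instruments of least squares by nonlinear ones.

Let $q=8H\ln M$. For $u\in\mathbb R^M$ put
\[
|u|_{(q)}=\Big(\sum_{a<b}|u_a-u_b|^q\Big)^{1/q},\qquad W(u)=\nabla\tfrac12|u|_{(q)}^2.
\]
Regard functions on $\mathcal X\times\mathcal A$ as maps from $\mathcal X$ to $\mathbb R^M$, and set $\|g\|_n^2=P_n|g|_{(q)}^2$. Let $\hat C$ minimise
\[
\Psi(C)=\sup_{g\in\F_0^M,\ \|g\|_n\le1}\ \frac1n\sum_{t=1}^nW(g(X_t))\T\big\{C(X_t)-h[\hat r,C](X_{t+1})\big\}
\]
over $C\in\F_0^M$ with $\max_b|C_b|_{2,P_n}\le\bar r$. On $\Ev$ this set is compact and the minimum is attained. Let $\pi^{\rm md}$ be the stationary policy that uses the rule of $\hat C$.

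\begin{theorem}\label{T:md}
(i) Under Assumptions \ref{A1}--\ref{A3}, for all $n$ and $\gamma$,
\[
\|\Reg(\pi^{\rm md})\|_\Ev\lesssim H^2\Big[\App_*+\big(\sigma+\bar r\sqrt{\ln(eH)}\big)\sqrt{K/n}\Big].
\]
(ii) Fix $M=2$, $\gamma$, $\sigma>0$ and an even $K\ge36$. For all large $n$, there are a basis of size $K$ and a finite family of models satisfying Assumptions \ref{A1}--\ref{A3}, with $\bar r=7$, $\zeta=2$ and $\App_*=0$, such that every estimator has $\|\Reg(\hat\pi)\|_\Ev\ge c_0H^2\sigma\sqrt{K/n}$ in one of them.
\end{theorem}

Even without completeness, part (i) improves on the rate of CSZ. The idea of using stationarity in place of completeness goes back to Tsitsiklis and Van Roy (1999) for optimal stopping; see Chen and Qi (2022) for the evaluation of a fixed policy. Their Hilbert space arguments do not directly handle a maximum over several unknown functions, which is the purpose of $W$. Weighted Bellman moments are used by Xie and Jiang (2020), who assume that a suitable class of weights is given. Here the class is explicit. Xie and Jiang (2021) also avoid completeness, but they need bounded transition densities and obtain the rate $n^{-1/4}$.

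\section{Conclusion}\label{S:concl}

Under the conditions of CSZ, the minimax regret for strategy selection is of order $H\sqrt{K/n}$, and iterated regressions attain it once the values are centred. Serial dependence enters the bound only through the sample Gram matrix. A large switching cost raises the regret by its square root.

Some questions remain. We have not optimised the dependence on $M$ or the sample size required in Theorem \ref{T:cost}. The estimator in Section \ref{S:md} solves a nonconvex problem, and we give no efficient algorithm for it. The models in Theorem \ref{T:md}(ii) are not ergodic, so fast mixing may permit a smaller power of $H$ without completeness.

\appendix
\section{Remarks on Assumptions}\label{S:remarks}

\paragraph{Assumptions \ref{A1}--\ref{A3}.}
These follow directly from the Markov, moment and basis conditions of CSZ and their bound $(1-\gamma)B$ on conditional rewards. As they do, we condition on any reward parameters that are independent of the sample.

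\paragraph{Assumption \ref{A4}.}
CSZ assume that $r(\cdot,\cdot,b)+\gamma\KK f_b\in\F$ for all $b$ whenever $f=\max_{i\le M}[w_i\T\varphi]_B$. Taking $f=0$ gives $r(\cdot,\cdot,b)\in\F$. Hence $\KK f_b$ belongs to $\F$, and so to $\F_0$.

Fix $a$ and a closed ball in $\mathbb R^K$, centred at zero, that contains the range of $\varphi$. Let $\mathcal L$ be the set of continuous functions $g$ on this ball with $\KK[g(\varphi(\cdot,a))]\in\F_0$. It is a linear space, closed under uniform limits. It contains $z\mapsto\max\{[w\T z]_B,0\}$ and hence, by rescaling, $\min\{(w\T z)_+,s\}$ for all $w$ and $s>0$. Linear combinations give every continuous piecewise linear function of $w\T z$ that vanishes at zero. Limits give $(w\T z)^k$ for $k\ge1$, and these span the polynomials without a constant term. By the Weierstrass theorem, $\mathcal L$ contains every continuous $g$ with $g(0)=0$.

For $h\in\mathcal H$, the function $h_a$ is such a function of $\varphi(\cdot,a)$, so Assumption \ref{A4} holds. The argument also shows that $\KK$ has rank at most $K+1$ on continuous functions of $\varphi(\cdot,a)$.

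\paragraph{The event $\Ev$.}
For a fixed model and basis, ergodicity gives $\Pr(\Ev)\to1$. In general, for $1\le k\le n$,
\begin{equation}\label{E:design}
\Pr(\Ev^c)\le n\beta_k+2kK\exp\{-\lfloor n/k\rfloor/(8\zeta K)\}.
\end{equation}
To see this, split the dates into residue classes modulo $k$. A class of size $l$ is within total variation $l\beta_k$ of an independent sample. For $l$ independent positive semidefinite matrices with mean $I$ and norm at most $\zeta K$, the average has an eigenvalue outside $[1/2,2]$ with probability at most $2Ke^{-l/(8\zeta K)}$ (Tropp, 2012, Theorem 1.1). Apply this to $M^{-1}\sum_a\psi\psi\T(X_t,a)$ in each class. Under exponential mixing and $r_n\to0$, the bound tends to zero when $k$ is a large multiple of $\ln n$.

\section{Proofs}\label{S:proofs}

\subsection{A Maximal Inequality for Martingales}

We chain along Gaussian perturbations of the parameter, which avoids blocking the sample. The first lemma combines known tools: PAC-Bayesian chaining (Audibert and Bousquet, 2007), Gaussian perturbation (Catoni and Giulini, 2017), and a supermartingale of Bercu and Touati (2008). It is related to the fractional covers of Block et al. (2021).

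Write $\E_t$ for expectation under a regular conditional law given $\mathcal I_t$. For a sequence $g=(g_t)_{t\le n}$, put $S(g)=\sum_tg_t$ and $N(g)^2=\sum_t(g_t^2+\E_tg_t^2)$. For each outcome, $N$ is a seminorm. The symbol $\E_\xi$ integrates only over auxiliary standard normal vectors.

\begin{lemma}\label{L:chain}
For $\theta\in\mathbb R^p$, let $g_t(\theta)$ be square integrable and $\mathcal I_{t+1}$-measurable, jointly with $\theta$, and let $\E_tg_t(\theta)=0$. Fix $L\ge1$ and $u>0$. With probability at least $1-e^{-u}$,
\[
S(g(\theta))\le21\sqrt{n(p\ln(eL)+u)}
\]
for every $\theta$ with $|\theta|\le1$ that satisfies
\[
N(g(\theta))^2\le n,\qquad \E_\xi N\big(g(\theta+s\xi)-g(\theta)\big)^2\le nL^2ps^2\quad\text{for all }s>0.
\]
\end{lemma}

\begin{proof}
For all real $y$, $e^{y-y^2/2}\le1+y+y^2/2$. Conditioning successively, any square integrable martingale difference sequence $g$ therefore satisfies
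\begin{equation}\label{E:super}
\E\exp\{\lambda S(g)-\lambda^2N(g)^2/2\}\le1.
\end{equation}
Put $\ell=\ln(eL)$, $T=p\ell+u$, $s_k=2^{-k}/(L\sqrt p)$ and $\lambda_k=2^k\sqrt{T/n}$. Let $\nu$ be the normal law with mean zero and covariance $I/p$. For $k\ge1$, apply (\ref{E:super}) with $\lambda_k$ to $g(\vartheta)-g(\vartheta')$ and integrate over $\nu\otimes\nu$. For $k=0$, use $g(\vartheta)$ and $\nu$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-u}$ the $k$th integral is at most $e^{u+k+1}$ for all $k\ge0$. We work on this event.

Take $\theta$ as in the statement, and let $\theta_k=\theta+s_k\xi_k$ with independent $\xi_k$. Set $g^0=g(\theta_0)$ and $g^k=g(\theta_k)-g(\theta_{k-1})$. The triangle inequality gives $\E_\xi N(g^k)^2\le9n4^{-k}$. The Kullback--Leibler divergence of the law of $\theta_k$ from $\nu$ is
\[
\tfrac p2\big[ps_k^2+|\theta|^2-1-\ln(ps_k^2)\big]\le(k+1)p\ell.
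\]
The Donsker--Varadhan inequality $\int f\,d\nu_1\le\mathrm{KL}(\nu_1\|\nu_0)+\ln\int e^f\,d\nu_0$ now yields
\[
\E_\xi S(g^k)\le\tfrac92\lambda_kn4^{-k}+3(k+1)T/\lambda_k=2^{-k}\big(\tfrac92+3(k+1)\big)\sqrt{nT}.
\]
The right-hand sides sum to $21\sqrt{nT}$. The partial sums on the left equal $\E_\xi S(g(\theta_k))$. They converge to $S(g(\theta))$, because $|S|\le\sqrt nN$.
\end{proof}

\begin{lemma}\label{L:unif}
Let Assumptions \ref{A1} and \ref{A3} hold. For $\theta=(\theta_1,\dots,\theta_l)\in\mathbb R^{lK}$, let
\[
f_\theta(x)=F\big((\theta_i\T\psi(x,a))_{i\le l,\,a\in\mathcal A}\big),
\]
where $|F|\le1$ and $F$ is Lipschitz with constant $\Lambda\ge1$. For bounded $\mathcal I_t$-measurable vectors $w_t\in\mathbb R^K$, put
\[
Z(f)=\frac1n\sum_{t=1}^nw_t\{f(X_{t+1})-\KK f(X_t)\}.
\]
Outside an event of probability at most $e^{-u}$, the condition $\sum_tw_tw_t\T\preceq2nI$ implies
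\[
\sup_{|\theta|\le1}|Z(f_\theta)|\lesssim\sqrt{(lK\ln(e\Lambda)+u)/n}.
\]
\end{lemma}

\begin{proof}
Let $p=lK$ and $L=\Lambda\sqrt{M\zeta}$; note that $\zeta\ge1$. At every $x$, Assumption \ref{A3} gives
\[
\E_\xi\{f_{\theta+s\xi}(x)-f_\theta(x)\}^2\le\Lambda^2s^2lM\zeta K=L^2ps^2.
\]
For a unit vector $z$, set $g_t(\theta)=10^{-1/2}z\T w_t\{f_\theta(X_{t+1})-\KK f_\theta(X_t)\}$. For any $f$, the square of $f(X_{t+1})-\KK f(X_t)$ plus its conditional variance is at most $2f(X_{t+1})^2+3\KK f^2(X_t)$. Hence both conditions of Lemma \ref{L:chain} hold for all $\theta$ when $\sum_t(z\T w_t)^2\le2n$.

Apply that lemma, with $u+K\ln5$ in place of $u$, to each $z$ in a $1/2$-net of the unit sphere with at most $5^K$ points. The claim follows since $|Z|\le2\max_zz\T Z$ over this net.
\end{proof}

\subsection{Regression Errors and Their Propagation}

On $\Ev$, the norms $|\cdot|_{2,P}$ and $|\cdot|_{2,P_n}$ agree on $\F$ within a factor $\sqrt2$. Let $\chi(x)$ be the orthogonal projection of $\psi(x,a)$ onto the subspace $\{\theta:\theta\T\psi\in\F_0\}$. It does not depend on $a$. Moreover $\F_0=\{\theta\T\chi:\theta\in\mathbb R^K\}$ and $|\chi|^2\le\zeta K$. Unless stated otherwise, $Z$ is formed with $w_t=\chi(X_t)$.

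For bounded $f$ and $f_0\in\F_0$, the function $\Kh f-f_0$ is the sum of two terms. One is the fit of the innovations $f(X_{t+1})-\KK f(X_t)$, and the other is the empirical projection of $\KK f-f_0$. Thus, on $\Ev$,
\begin{equation}\label{E:reg}
|(\Kh-\KK)f|_{2,P}\le2|Z(f)|+3\inf_{f_0\in\F_0}|\KK f-f_0|_\infty,\qquad|\Kh f|_{2,P}\le\sqrt2|f|_\infty.
\end{equation}

Let $\mathcal H_1\subseteq\mathcal H$ be the subclass in which all $2M$ underlying linear functions have $L_2(P)$ norm at most $2\bar r$. Define
\begin{align*}
D_n&=\max_b\big\{|(\tilde r-r)(\cdot,\cdot,b)|_{2,P}+|(\tilde r-r)(\cdot,\cdot,b)|_{2,P_n}\big\},\\
U_n&=\sup_{h\in\mathcal H_1}|\osc(\Kh-\KK)h|_{2,P}.
\end{align*}

\begin{lemma}\label{L:reg}
Under Assumptions \ref{A1}--\ref{A3},
\[
\|D_n\|_\Ev\lesssim\App_r+\sigma\sqrt{K/n},\qquad\|U_n\|_\Ev\lesssim\App+\bar r\sqrt{K/n}.
\]
\end{lemma}

\begin{proof}
Fix $b$ and let $Y=(nM)^{-1}\sum_{t,a}\psi(X_t,a)\{R_{t+1}(a,b)-r(X_t,a,b)\}$. Martingale differences are orthogonal, so $\E|Y|^2\le\zeta K\sigma^2/n$. Let $f$ be the $L_2(P)$ projection of $r(\cdot,\cdot,b)$ on $\F$. On $\Ev$,
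\[
|\tilde r(\cdot,\cdot,b)-f|_{2,P}\le2|Y|+\sqrt2|r(\cdot,\cdot,b)-f|_{2,P_n}.
\]
By stationarity, $\E|r(\cdot,\cdot,b)-f|_{2,P_n}^2\le\App_r^2$. The first bound follows from the triangle inequality and the equivalence of norms on $\F$.

For fixed $a$, the functions $h_a/\bar r$, $h\in\mathcal H_1$, are of the form in Lemma \ref{L:unif} with $l=2M$ and $\Lambda\lesssim1$. Here $\theta$ lists the coefficients divided by $2\bar r\sqrt{2M}$. Integrate the tail bound of that lemma, apply (\ref{E:reg}), and sum over $a$.
\end{proof}

\begin{lemma}\label{L:prop}
Suppose that at date $i$ the policy $\pi$ uses the rule of $C^i$, where the $C^i$ are uniformly bounded, and let $h^i=h[\hat r,C^i]$. Then
\[
\Reg(\pi)\le2MHD_n+\sum_{i\ge0}\gamma^{i+1}|\osc(C^i-\KK h^{i+1})|_{2,P}.
\]
\end{lemma}

\begin{proof}
Put $e^i=C^i-\KK h^{i+1}$. By (\ref{E:h}), for all $x,a,b$,
\begin{align*}
r(x,a,b)\le{}&\{h_a^i(x)-\gamma\KK h_b^{i+1}(x)\}+\gamma\max_{b'}C^i_{b'}(x)\\
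&+(r-\hat r)(x,a,b)-\gamma e_b^i(x),
\end{align*}
with equality when $b$ is the choice of $\pi$ at date $i$. Evaluate this at $(X_i,a_{i-1},a_i)$, discount, and take expectations, first under an optimal policy and then under $\pi$.

In both cases the terms in braces telescope to $h^0_a(x)$. The second term also contributes equally, since the law of $X_i$ does not depend on the policy. Subtracting,
\[
V_a^*-V_a^\pi\le\sum_{i\ge0}\gamma^i\KK^i\big(2\max_{a',b}|\hat r-r|(\cdot,a',b)+\gamma\osc e^i\big).
\]
To conclude, use $|\hat r-r|\le|\tilde r-r|$ and the fact that $\KK$ does not increase the $L_2(P)$ norm.
\end{proof}

We record two more consequences of (\ref{E:h}). First, pointwise in $x$,
\begin{equation}\label{E:osc}
\osc\big(h[r',C']-h[r'',C'']\big)\le2\max_{a,b}|r'-r''|+\gamma\osc(C'-C'').
\end{equation}
Second, $h[r',C]$ is unchanged if the same function of $x$ is added to every $C_b$. Put $h^*=V^*-\gamma\max_b\KK V_b^*$ and $C^*=\KK h^*$. The Bellman equation then gives
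\[
h^*=h[r,C^*],\qquad|h^*|\le\bar r,\qquad h_a^*-h_b^*=V_a^*-V_b^*.
\]

\subsection{Proof of Theorem \ref{T:main}}

If $D_n>\bar r$, every policy has regret at most $2H\bar r\le2HD_n$. On $\Ev\cap\{D_n\le\bar r\}$, the second part of (\ref{E:reg}) shows that all $h^{(j)}$ lie in $\mathcal H_1$. So does the centred value of any fixed point. We apply Lemma \ref{L:prop} on this event.

For $\pi^{\rm fix}$, every norm in the sum is at most $U_n$. For $\pi_J$, the identity
\[
C^{(J)}-\KK h^{(J)}=(C^{(J)}-C^{(J+1)})+(\Kh-\KK)h^{(J)}
\]
shows that each is $\lesssim\delta_J+U_n$.

For $\pi_J^{\rm cyc}$, a date that uses $C^{(j)}$ with $j\ge2$ has $C^i-\KK h^{i+1}=(\Kh-\KK)h^{(j-1)}$, and the norm is again at most $U_n$. The remaining dates are $J-1,2J-1,\dots$. They use $C^{(1)}=0$, so the oscillation is at most $2\bar r$. Their total contribution is at most
\[
2\bar r\gamma^J/(1-\gamma^J)\le2H\bar r\min\{\gamma^J,J^{-1}\}.
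\]
Lemma \ref{L:reg} gives the three bounds. \qed

\subsection{Proof of Corollary \ref{C:csz}}

CSZ draw independent uniform strategies $A_t$, which we include in $\mathcal I_0$. Take $w_t=\psi(X_t,A_{t-1})$ and $\hat G=n^{-1}\sum_tw_tw_t\T$. Starting from $\hat V^{(0)}=0$, their iterates are $\hat Q^{(j)}(\cdot,b)=[\hat\theta_{jb}\T\psi]_B$ and $\hat V^{(j)}=\max_b\hat Q^{(j)}(\cdot,b)$, where
\[
(\hat G+\rho G^{-1})\hat\theta_{jb}=\frac1n\sum_tw_t\big\{R_{t+1}(A_{t-1},b)+\gamma\hat V_b^{(j-1)}(X_{t+1})\big\}
\]
and $\rho$ is the ridge penalty. Their hypotheses give $r(\cdot,\cdot,b)+\gamma\KK\hat V_b^{(j-1)}=\theta_{jb}\T\psi$ for some $\theta_{jb}$. This function is bounded by $B$, so $|\theta_{jb}|\le B$ and truncation can only reduce the error.

Their Lemma S.9 states that $\hat G-I\to0$ in operator norm, in probability. Their Lemma S.15 bounds the regret by a constant times
\[
H^2\max_{j\le J,\,b}|\hat Q^{(j)}(\cdot,b)-\theta_{jb}\T\psi|_{2,P}+HB\gamma^J.
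\]
It remains to bound $|\hat\theta_{jb}-\theta_{jb}|$. Let $Y_b$ be the sample mean of $w_t$ times the reward innovation. As in Lemma \ref{L:reg}, $|Y_b|=O_P(\sqrt{K/n})=o_P(1)$. With probability tending to one, $\frac12I\preceq\hat G\preceq2I$ and, for all $j,b$,
\begin{align*}
|\hat\theta_{jb}|&\le2(|Y_b|+\sqrt2B)\le4B,\\
|\hat\theta_{jb}-\theta_{jb}|&\le2\big(|Y_b|+|Z(\hat V_b^{(j-1)})|+\rho|G^{-1}|_{\rm op}B\big).
\end{align*}
By the first line, Lemma \ref{L:unif} applies to $\hat V_b^{(j-1)}/B$ with $l=M$ and $\Lambda=4\sqrt M$. Hence the middle term is $O_P(B\sqrt{K/n})$ uniformly in $j$. \qed

\subsection{Proof of Theorem \ref{T:cost}}

\paragraph{The optimal centred value lies in $\mathcal H_1$.}
Iterate $h\mapsto h[r,\KK h]$ from zero. By Assumption \ref{A4}, all iterates belong to $\mathcal H$. They equal $V^j-\gamma\max_b\KK V_b^{j-1}$, where $V^j$ is ordinary value iteration from zero, so they converge uniformly to $h^*$. As $\F_0$ is closed, $C^*\in\F_0^M$. Since $r$ and $C^*$ are bounded by $\bar r$, we have $h^*\in\mathcal H_1$.

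\paragraph{A local bound.}
Let $d=h-h'$ with $h,h'\in\mathcal H_1$. For each $a,b$ and each $s=4\bar r2^{-k}\ge\bar r/n$, $k\ge0$, apply Lemma \ref{L:unif} to $[(d_a-d_b)/s]_1$. Here $l=4M$, $\Lambda\lesssim n$, and $u$ is a multiple of $\ln(en)$. Take a union bound, and for each $d$ choose the smallest such $s$ that is at least $|\osc d|_\infty$. By (\ref{E:reg}), on $\Ev$ and outside an event of probability at most $n^{-2}$, all such $d$ satisfy
\begin{equation}\label{E:local}
|\osc(\Kh-\KK)d|_{2,P}\le\eta\,(|\osc d|_\infty+\bar r/n),\qquad\eta\lesssim\sqrt{K\ln(en)/n}.
\end{equation}
The exceptional event contributes at most $2H\bar r/n$ to $\|\Reg(\pi_J)\|_\Ev$. As in the proof of Theorem \ref{T:main}, we may also assume $D_n\le\bar r$.

Choose $\kappa$ so that $\eta\sqrt{\zeta K}\le1/(2H)$. Every $f\in\F$ satisfies $|f|_\infty\le\sqrt{\zeta K}|f|_{2,P}$. Hence (\ref{E:local}) implies
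\begin{equation}\label{E:contr}
\gamma|\osc\Kh d|_\infty\le\bar\gamma|\osc d|_\infty+\bar r/(2Hn).
\end{equation}

\paragraph{The regret.}
Put $e^*=(\Kh-\KK)h^*$, $E_n=D_n+|\osc e^*|_{2,P}$ and $\tau=2\bar r\bar\gamma^{J-1}+\bar r/n$. Martingale orthogonality gives $\E|Z(V_a^*-V_b^*)|^2\le\zeta Kv^2/n$. Therefore $\|E_n\|_\Ev\lesssim(\sigma+v)\sqrt{K/n}$.

Note that $C^{(j+1)}-C^*=e^*+\Kh(h^{(j)}-h^*)$ and $1-\bar\gamma=1/(2H)$. Iterating (\ref{E:osc}) and (\ref{E:contr}) gives
\[
|\osc(h^{(J)}-h^{(J-1)})|_\infty\le\tau,\qquad|\osc(h^{(J-1)}-h^*)|_\infty\le4H\sqrt{\zeta K}E_n+\tau.
\]
Now decompose
\[
C^{(J)}-\KK h^{(J)}=e^*+(\Kh-\KK)(h^{(J-1)}-h^*)+\KK(h^{(J-1)}-h^{(J)}).
\]
By (\ref{E:local}), the oscillation of this function has $L_2(P)$ norm at most $3E_n+2\tau$. Lemma \ref{L:prop} proves the regret bound.

\paragraph{The fixed cost.}
In Example \ref{Ex:cost}, the Bellman equation gives $|V_a^*-V_b^*|\le c$. Thus $\gamma\KK V_b^*-c1_{\{a\ne b\}}\le\gamma\KK V_a^*$, and
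\[
m_a\le V_a^*-\gamma\KK V_a^*\le\max_bm_b.
\]
For $d=V_a^*-V_b^*$ it follows that $|d-\gamma\KK d|\le2\mu$, and so $|d|_\infty\le\min\{c,2H\mu\}$. As in the total variance argument of Azar et al. (2013), we take a difference of squares. By stationarity,
\[
\E\operatorname{Var}(d(X_{t+1})\mid X_t)=Pd^2-P(\KK d)^2\le P\{d^2-(\gamma\KK d)^2\}\le4\mu|d|_\infty.
\]
The left-hand side is also at most $c^2$. \qed

\subsection{Proof of Theorem \ref{T:lower}}

We use Assouad's method (Tsybakov, 2009, Chapter 2).

\paragraph{The models.}
Let $\mathcal A=\{0,1\}$, $N=K/2-1$ and $\mathcal X=\{0,1,\dots,N\}$. The basis consists of the indicators of the pairs $(x,a)$, so completeness holds. Put
\[
p=\min\{1/4,\mu/(12c)\},\qquad m_0=c(1-\gamma+2\gamma p),
\]
with $p=1/4$ if $c=0$. Since $c\le H\mu/3$, we have $1-\gamma\le4p$ and $m_0\le6pc\le\mu/2$.

From state $0$, the chain moves to each $j\ge1$ with probability $p/N$. From $j\ge1$, it returns to $0$ with probability $p_j$. Otherwise it stays where it is. Let $m(x,0)=0$ and $m(0,1)=-m_0-2\lambda$. We use two families, each indexed by $\omega\in\{-1,1\}^N$.

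In the first, the rewards have no noise, $m(j,1)=m_0$ and $p_j=p(1-\epsilon\omega_j)$. Here $\lambda=2\gamma cp\epsilon$ and $\epsilon=c_1\min\{1,\sqrt{N/(np)}\}$, for a small absolute constant $c_1\le1/4$.

In the second, $p_j=p$ and $m(j,1)=m_0+\lambda\omega_j$, with $\lambda=\frac\sigma4\sqrt{N/n}$. In each period, one independent normal error with variance $\sigma^2$ is added to the return of strategy $1$.

We keep the family with the larger $\lambda$, and may assume $\lambda>0$. The condition on $n$ gives $\lambda\le\mu/4$, so $|m|\le\mu$. It also gives $np\ge N/6$. Hence $\lambda$ is at least an absolute multiple of $\sqrt{(\sigma^2+\min\{c^2,c\mu\})K/n}$.

The stationary law satisfies $P(j)=P(0)p/(Np_j)$. Thus $P(0)\in[3/7,5/9]$ and $1/(3N)\le P(j)\le1/N$, which gives $\zeta=3$. Every state leads to $0$ with probability at least $3p/4$. Hence $\beta_k\le(1-3p/4)^k$, which gives the stated mixing rate.

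\paragraph{Testing one coordinate.}
Let $\omega$ and $\omega'$ differ only at $j$. In the second family, the Kullback--Leibler divergence between the laws of the sample is $n\lambda^2/(N\sigma^2)=1/16$. In the first, the transitions contribute at most
\[
nP(j)\frac{(2p\epsilon)^2}{p_j'(1-p_j')}\le\frac{8np\epsilon^2}N.
\]
The ratio of the initial laws is $1+O(\epsilon)$ at $j$ and $1+O(\epsilon/N)$ elsewhere. Their chi-square divergence, and hence their contribution, is $O(\epsilon^2/N)$. For small $c_1$ the total is at most $1/2$. By Pinsker's inequality, every estimator of $\omega_j$ errs with probability at least $1/4$ when $\omega$ is uniform.

\paragraph{From regret to testing.}
Let $d(0)=-c$ and $d(j)=c$ for $j\ge1$. Adding $\gamma b\KK d(x)-ad(x)$ to $r(x,a,b)$ leaves $V^\pi(\cdot,0)$ unchanged for every $\pi$, by telescoping (Ng et al., 1999). In both families, the modified reward equals
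\[
\lambda\omega_jb-2c1_{\{a>b\}}\quad\text{at }x=j\ge1,\qquad-2\lambda b-2c1_{\{a<b\}}\quad\text{at }x=0.
\]
Start from $X_0\sim P$ and $a_{-1}=0$. The policy that selects $1$ exactly at the states $j$ with $\omega_j=1$ never pays the terms in $c$. Comparing any fixed $\pi$ with it,
\[
\Reg(\pi)\ge\lambda\sum_i\gamma^i\big\{\Pr(X_i\ne0,\,2a_i-1\ne\omega_{X_i})+2\Pr(X_i=0,\,a_i=1)\big\}.
\]
Let $a_i'$ be the choices of the policy that selects $0$ at state $0$ and follows the rules of $\pi$ elsewhere. When $X_i\ne0$, we can have $a_i'\ne a_i$ only in an excursion that starts right after a date $s$ with $X_s=0$ and $a_s=1$. Given such a date, the expected number of periods in that excursion is $\sum_jp/(Np_j)\le2$, counting zero if none starts. Therefore
\[
\Reg(\pi)\ge\lambda\sum_i\gamma^i\Pr(X_i\ne0,\,2a_i'-1\ne\omega_{X_i}).
\]
Extend the stationary chain to negative dates. The event $\{X_{i-k-1}=0,\ X_{i-k}=\dots=X_i=j\}$ has probability at least $p(1-2p)^k/(3N)$. On it, $2a_i'-1$ takes a value $\hat\omega_{ijk}$ determined by $\pi$ and $(i,j,k)$. Consequently,
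\[
\Reg(\hat\pi)\ge\lambda\sum_{i,k\ge0}\sum_{j=1}^N\gamma^i\frac{p(1-2p)^k}{3N}1_{\{\hat\omega_{ijk}\ne\omega_j\}}=\frac{\lambda H}6Y,
\]
where $Y\in[0,1]$ is a weighted fraction of errors. Each $\hat\omega_{ijk}$ is an estimator of $\omega_j$, so $\E Y\ge1/4$ for uniform $\omega$. Hence $\Pr(Y\ge1/8)\ge1/7$, and the same holds for some fixed $\omega$. \qed

\subsection{Proof of Theorem \ref{T:md}}

\paragraph{Part (i).}
By the choice of $q$, $M^{2/q}=e^{1/(4H)}$, and so
\begin{equation}\label{E:q}
\osc u\le|u|_{(q)}\le\big(1+\tfrac1{2H}\big)\osc u.
\end{equation}
The map $W$ is homogeneous of degree one and satisfies
\begin{gather*}
W(u)\T u=|u|_{(q)}^2,\qquad|W(u)\T z|\le|u|_{(q)}|z|_{(q)},\\
|\{W(u)-W(u')\}\T z|\le q|u-u'|_{(q)}|z|_{(q)}.
\end{gather*}
These follow from H\"older's inequality. For the last, note that the Hessian of half the squared $\ell_q$ norm has quadratic form between zero and $q-1$ times the squared $\ell_q$ norm.

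We work on $\Ev$. If $h$ and $h'$ are bounded by $\bar r$, shifting the sample by one date gives
\begin{equation}\label{E:shift}
\Big(\frac1n\sum_{t=1}^n|(h-h')(X_{t+1})|_{(q)}^2\Big)^{1/2}\le\|h-h'\|_n+\frac{6\bar r}{\sqrt n}.
\end{equation}

Let $C_b^\circ$ be the $L_2(P_n)$ projection of $C_b^*$ on $\F_0$. Then $C^\circ$ is feasible. Put
\[
D_n^*=|\osc(C^\circ-C^*)|_{2,P}+|\osc(C^\circ-C^*)|_{2,P_n}.
\]
The projection is linear and $C_a^*-C_b^*=\KK(V_a^*-V_b^*)$. The first argument in Lemma \ref{L:reg}, without noise, therefore gives $\|D_n^*\|_\Ev\lesssim\App_*$.

Set $g=\hat C-C^\circ$, $\hat h=h[\hat r,\hat C]$ and $h^\circ=h[\hat r,C^\circ]$. By (\ref{E:osc}) and (\ref{E:q}), $\|\hat h-h^\circ\|_n\le\bar\gamma\|g\|_n$. Use $g$ as the instrument in $\Psi(\hat C)$ and $-g$ in $\Psi(C^\circ)$. Since $\Psi(\hat C)\le\Psi(C^\circ)$,
\begin{align*}
2\Psi(C^\circ)\|g\|_n&\ge\frac1n\sum_tW(g(X_t))\T\{g(X_t)-(\hat h-h^\circ)(X_{t+1})\}\\
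&\ge(1-\bar\gamma)\|g\|_n^2-6\bar r\|g\|_n/\sqrt n,
\end{align*}
by the Cauchy--Schwarz inequality and (\ref{E:shift}). Thus $\|g\|_n\lesssim H\{\Psi(C^\circ)+\bar r/\sqrt n\}$.

The residual in $\Psi(C^\circ)$ equals
\[
(C^\circ-C^*)(X_t)+(h^*-h^\circ)(X_{t+1})+\varepsilon_{t+1},\qquad\varepsilon_{t+1}=C^*(X_t)-h^*(X_{t+1}).
\]
By (\ref{E:osc}) and (\ref{E:shift}), $\Psi(C^\circ)\lesssim D_n+D_n^*+\bar r/\sqrt n+\Xi_n$, where
\[
\Xi_n=\sup_{f\in\F_0^M,\ \|f\|_n\le1}\frac1n\sum_tW(f(X_t))\T\varepsilon_{t+1}.
\]
Subtracting one coordinate of $f$ from all coordinates changes neither $W(f)$ nor $\|f\|_n$. We may therefore take $f_b=\sqrt{2M}\,\theta_b\T\chi$ with $\theta\in\mathbb R^{MK}$ and $|\theta|\le1$.

We have $\E_t\varepsilon_{t+1}=0$ and $|\varepsilon_{t+1}|_{(q)}\le6\bar r$. After division by $9\bar r$, the summands satisfy the first condition of Lemma \ref{L:chain} whenever $\|f\|_n\le1$. By the Lipschitz property of $W$ and $|\chi|^2\le\zeta K$, they satisfy the second with $L\lesssim q$. Hence $\|\Xi_n\|_\Ev\lesssim\bar r\sqrt{K\ln(eH)/n}$.

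Finally, $\hat C-\KK\hat h=(\hat C-C^*)+\KK(h^*-\hat h)$. By (\ref{E:osc}) and the equivalence of norms on $\F_0$, its oscillation has $L_2(P)$ norm $\lesssim\|g\|_n+D_n^*+D_n$. Lemmas \ref{L:reg} and \ref{L:prop} complete the proof of (i).

\paragraph{Part (ii).}
Let $\mathcal A=\{0,1\}$, $N=K/2-2\ge16$, $\lambda=\frac\sigma4\sqrt{N/n}$ and $\Delta=\lambda/(1-\gamma^2)$. Take $n$ large enough that $\Delta\le1/2$. The raw state consists of a regime and a triple $(y,z,j)$, with $z=\pm1$ and $1\le j\le N$. The regime is slow or fast with equal probability and never changes. The models are indexed by $\omega\in\{-1,1\}^N$.

In the slow regime, the next $y$ is an independent uniform sign. The pair $(z,j)$ is kept with probability $\gamma$ and otherwise redrawn uniformly. In the fast regime, $(z,j)$ is always redrawn uniformly. Independently of this draw, the next $y$ is $0$ with probability $3/4$ and $\pm2$ with probability $1/8\pm\gamma\Delta z\omega_j/4$, where $(z,j)$ is the current pair. Under the stationary law of either regime, $(z,j)$ is uniform and independent of $y$, and $y$ is symmetric with variance one.

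The basis consists of $y$, $|y|$ and $\sqrt Nz1_{\{j=l\}}$, $l\le N$, each multiplied by the two indicators of $a$. Its Gram matrix is $I/2$ in both regimes, and Assumption \ref{A3} holds with $\zeta=2$. The slow chain is ergodic and does not depend on $n$ or $\omega$, while the fast chain is one-dependent. Thus $\Pr(\Ev)\to1$.

Let
\[
r(x,a,b)=b(y+\lambda z\omega_j)-2|y|1_{\{a\ne b\}},
\]
and add an independent normal error with variance $\sigma^2$ to the return of strategy $1$. By the Bellman equation, $d=V_1^*-V_0^*$ is the unique solution of
\[
d=[\,y+\lambda z\omega_j+\gamma\KK d\,]_{2|y|}.
\]
The function $d=(y+\Delta z\omega_j)1_{\{y\ne0\}}$ has $\KK d=\gamma\Delta z\omega_j$ in both regimes, and so solves this equation. Hence $\App_*=0$. Moreover, when $y=0$, the action value of strategy $1$ exceeds that of strategy $0$ by $\Delta z\omega_j$, whichever strategy is inherited.

Consider the choices of $\hat\pi$ at date $i$ in the fast regime with $y=0$. They give four guesses of $\omega$, one for each $(a,z)$. Let $B_i$ be the event that each guess is wrong in more than $N/8$ coordinates. In the fast regime, given the past, $y=0$ has probability $3/4$ and $(z,j)$ is uniform. The difference $V^*-V^{\hat\pi}$ is the expected discounted sum of the losses in action value. Therefore
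\[
\Reg(\hat\pi)\ge\tfrac12\cdot\tfrac34\cdot\tfrac18\,\Delta\sum_i\gamma^i1_{B_i}.
\]

Let $\omega$ be uniform, and condition on the sample coming from the slow regime. The observed states are then independent of $\omega$. The mutual information between $\omega$ and the sample is thus at most $n\lambda^2/(2\sigma^2)=N/32$. By Hoeffding's inequality, four fixed guesses include one within distance $N/8$ of $\omega$ with probability at most $4e^{-9N/32}$. Fano's inequality gives
\[
\Pr(B_i^c\mid\text{slow})\le\frac{N/32+\ln2}{9N/32-\ln4}<0.4.
\]
For large $n$ it follows that $\Pr(B_i\cap\Ev)\ge1/4$ for every $i$. Hence $\E[\Reg(\hat\pi)1_\Ev]\ge3H\Delta/256$ for some $\omega$. Since $\Delta\ge H\lambda/2$, this proves (ii). \qed

\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Arcidiacono, P. and R.A. Miller (2011). Conditional choice probability estimation of dynamic discrete choice models with unobserved heterogeneity. \emph{Econometrica} 79, 1823--1867.

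Audibert, J.-Y. and O. Bousquet (2007). Combining PAC-Bayesian and generic chaining bounds. \emph{Journal of Machine Learning Research} 8, 863--889.

Azar, M.G., R. Munos and H.J. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91, 325--349.

Bercu, B. and A. Touati (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability} 18, 1848--1869.

Block, A., Y. Dagan and A. Rakhlin (2021). Majorizing measures, sequential complexities, and online learning. \emph{COLT}.

Catoni, O. and I. Giulini (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Chen, X. and Z. Qi (2022). On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169.

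Cordoni, F., A. Sancetta and Y. Zhao (2023). Dynamic strategy selection. arXiv:2307.04754. Numbering refers to the revised version with this title.

Hau{\ss}mann, M., M.M. \c{C}elikok and M. Kandemir (2026). Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates. arXiv:2605.05791.

Hu, Y., N. Kallus and M. Uehara (2021). Fast rates for the regret of offline reinforcement learning. \emph{COLT}.

Liang, H., J. Cheng, S.R. Sinclair and Y. Du (2026). Is pure exploitation sufficient in exogenous MDPs with linear function approximation? arXiv:2601.20694.

Maran, D., D. Salaorni and M. Restelli (2026). Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862.

Ng, A.Y., D. Harada and S. Russell (1999). Policy invariance under reward transformations: theory and application to reward shaping. \emph{ICML}.

Pla, C., H. Richard, M. Abeille and V. Perchet (2026). Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.

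Scherrer, B. and B. Lesner (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. \emph{NeurIPS}.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.

Tsitsiklis, J.N. and B. Van Roy (1999). Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. \emph{IEEE Transactions on Automatic Control} 44, 1840--1851.

Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Xi, S. and T. Xie (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.

Xie, T. and N. Jiang (2020). $Q^*$ approximation schemes for batch reinforcement learning: a theoretical comparison. \emph{UAI}.

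Xie, T. and N. Jiang (2021). Batch value-function approximation with only realizability. \emph{ICML}.

Zurek, M. and Y. Chen (2024). Span-based optimal sample complexity for weakly communicating and general average reward MDPs. \emph{NeurIPS}.

\end{document}
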